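# When Pinched Hysteresis Loops Identify an Ion-Channel Memristor

Claude

*Autonomous unpublished manuscript*

**This paper determines when sinusoidal hysteresis loops are a complete fingerprint of a Markov ion channel whose rates are nonnegative combinations of given exponential, sigmoid and linoid functions, constants included. Suppose the voltage is not a linear combination of these functions, as is the case for the Hodgkin–Huxley and Chay gating rates. Then, for any amplitude and bias, two channels with N states in total that differ on some input share a loop at no more than N(N−1)/2 frequencies. If the voltage is such a combination, then for every k some voltage-gated channel behaves exactly as a linear resistor under all biased sums of k sinusoids. It is also shown that the number of exceptional frequencies can grow linearly with N, and that there are none within two large classes of models. All results concern exact, noise-free currents.**

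*Keywords:* **Memristor; ion channel; pinched hysteresis loop; Chay model; Markov model; identifiability**

## 1. Introduction

The ionic conductances of the Hodgkin–Huxley (HH) model [Hodgkin & Huxley, 1952] are memristive [Chua & Kang, 1976], and the usual fingerprint of a memristor is its pinched hysteresis loop [Adhikari et al., 2013]. Sah and Budhathoki [2020] applied this fingerprint to the Chay model of excitable cells [Chay, 1985]. They drove each channel with sinusoids at three frequencies. The two potassium channels produced loops, while the mixed sodium–calcium channel produced a single-valued curve.

Such a test only separates memristors from resistors. It leaves open whether a loop can tell one memristor from another, and whether a missing loop excludes hidden memory.

Related questions arise in electrophysiology. Many Markov channel models have unidentifiable parameters [Fink & Noble, 2009], yet models fitted to a short sum of sinusoids predict other protocols well [Beattie et al., 2018]. In control theory, a generic input distinguishes the states of an analytic system [Sussmann, 1979], but this does not decide the case of a prescribed sinusoid. For generic bilinear systems, steps are insufficient for identification and a continuum of pulses is sufficient [Sontag et al., 2009].

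The aim of this paper is to settle both questions for the standard rate functions of Table 1, for any number of states and without a genericity assumption on the channels. Theorems 1 and 3 show that the answer depends on whether the voltage lies in the linear span of the rate functions. Theorems 2 and 4 treat the exceptional frequencies.

Two tools are borrowed. The condition on primitives in Section 3 is the criterion of Deneufchâtel et al. [2011] for linear independence of iterated integrals, and Proposition 1 is a finite-dimensional variant of their argument. Reducing invariant subspaces to lines by exterior powers is classical [van der Put & Singer, 2003]. The proofs below are self-contained.

**Table 1.** Standard rate functions of the membrane voltage $v$. The parameters $\kappa,v_h$ are real, with $\kappa\ne0$ in the last two rows. A linoid is *increasing* if $\kappa>0$.

| Form | Function | Chay rates of this form |
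|---|---|---|
| Exponential | $e^{\kappa v}$ | $\beta_n,\ \beta_m,\ \alpha_h$, constants |
| Sigmoid | $1/(1+e^{-\kappa(v-v_h)})$ | $\beta_h$ |
| Linoid | $\kappa(v-v_h)/(1-e^{-\kappa(v-v_h)})$ | $\alpha_n,\ \alpha_m$ (both increasing) |

## 2. Ion-Channel Memristors in terms of Rate Functions

### 2.1 Channel memristors and their loops

A *channel memristor* has a finite-dimensional state $x$ and a current $I$ given by

$$\dot x=A(v)x+b(v),\tag{1a}$$
$$I=G_1(x,v)/G_2(x,v),\tag{1b}$$

where $G_1,G_2$ are polynomials in $x$. All coefficient functions are real-analytic on $\mathbb R$ and rational in $v$ and finitely many real exponentials $e^{\kappa v}$.

An *input* is a bounded, piecewise continuous voltage on the whole time axis. We assume that the transition matrix of $\dot x=A(v(t))x$ decays exponentially, uniformly over inputs in any bounded voltage range. Each input then has a unique bounded solution, its *steady response*. We require $G_2\neq0$ on steady responses.

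Two memristors are *equivalent* if their steady currents agree for every input. A *resistor* is one whose steady current is a fixed function of the present voltage.

Let $\mathcal R$ be a set of standard rate functions containing $1$. A *Markov channel over $\mathcal R$* is an irreducible scheme

$$\dot p=Q(v)p,\qquad I=(g\cdot p)(v-E),\qquad g\ge0,\tag{2}$$

whose transition rates are nonnegative linear combinations of members of $\mathcal R$. Eliminating one probability puts it in the form (1). The decay assumption holds because transition probabilities over unit time are bounded below on bounded voltage ranges.

The two Chay potassium memristors also have the form (1). Their memductances are proportional to $n^4$ and $Ca/(1+Ca)$, where

$$\dot n=\alpha_n^*(1-n)-\beta_n^*n,\tag{3a}$$
$$\dot{Ca}=-\rho\,[\varphi(v)+k_{Ca}Ca],\qquad \varphi(v)=m_\infty^3h_\infty\,(v-E_{Ca}).\tag{3b}$$

Here $\alpha_n^*,\beta_n^*$ are constant multiples of $\alpha_n,\beta_n$. With Chay's parameters, $\varphi<10^{-3}<k_{Ca}$, so $1+Ca>0$ on steady responses.

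Fix a bias $V_0$ and an amplitude $a>0$, and put

$$u(\theta)=V_0+a\cos\theta .$$

The *loop at frequency $\omega>0$* is the steady current $I(t)$ under $v=u(\omega t)$. It traces an oriented curve in the $(v,I)$ plane. The loop *collapses* if $I(t)=I(-t)$, that is, if the curve is single-valued.

### 2.2 Comparison of two memristors

Mark the data of a second memristor with tildes. Let $X$ list the $N$ monomials in $(x,\tilde x)$ of degree at most that of $G_1\tilde G_2-\tilde G_1G_2$. Then

$$\dot X=Q(v)X,\qquad r(v)X=G_1\tilde G_2-\tilde G_1G_2,\tag{4}$$

for a row $r(v)$ and a matrix $Q(v)$. The entries of $Q$ are constant linear combinations of those of $A,b,\tilde A,\tilde b$. For two Markov channels we instead take $X=(p,\tilde p)$ and $rX=I-\tilde I$, so $N$ is their total number of states.

Let $O$ be the smallest space of real rows that contains every $r(v)$ and is invariant under right multiplication by every $Q(v)$. Its annihilator $O^\perp$ is invariant under (4) for every input.

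**Lemma 1.** *If the steady responses to some input give $X(t_0)\in O^\perp$ at one time, the two memristors are equivalent.*

*Proof.* Take any other input, and start both memristors at time $-T$ from the states defining $X(t_0)$. Then $X$ remains in $O^\perp$, so $r(v)X=0$ thereafter. As $T\to\infty$, these solutions converge to the steady responses. ∎

## 3. A Frequency Bound from Missing Primitives

Let $F$ be the field generated over $\mathbb C$ by the functions $e^{\kappa v}$, $\kappa\in\mathbb R$. Identify $f\in F$ with $f\circ u$, and set

$$z=e^{i\theta},\qquad K=F(z),\qquad \partial=d/d\theta .$$

The elements of $K$ are meromorphic on the complex $\theta$-plane, and $\partial K\subset K$. Since $u=V_0+\frac a2(z+z^{-1})$, every coefficient of (4), evaluated along $u$, belongs to $K$.

Call a function $f(v)$ *exact* if $f\circ u=\partial g$ for some $g\in K$.

**Proposition 1.** *Let $Q(v)$ be an $N\times N$ matrix and $r(v)$ a row, with coefficients as in Section 2.1. Suppose no nonzero real linear combination of the entries of $Q$ is exact. Then, for all but at most $N(N-1)/2$ frequencies, every solution of $\dot X=Q(u(\omega t))X$ with $r(u(\omega t))X\equiv0$ lies in $O^\perp$.*

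*Proof.* We may assume $r\neq0$. Define

$$r_0=r(u),\qquad r_{j+1}=\omega\,\partial r_j+r_jQ(u).\tag{5}$$

Differentiating $r_0X=0$ gives $r_jX=0$ for all $j$. Each $r_j$ takes values in $O$ for real $\theta$ and $\omega$, and has degree at most $j$ in $\omega$.

Treat $\omega$ as an indeterminate. Let $s$ be the first index for which $r_s$ depends on its predecessors over $K(\omega)$. The span of $r_0,\dots,r_{s-1}$ is then invariant under the operation in (5), and $s\le\dim O$. We show that $s=\dim O$.

Choose an $s\times s$ minor of these rows of highest degree in $\omega$. After permuting columns, their span is the row space of $(\mathrm{Id}\ \ Y)$. By Cramer's rule and the choice of minor,

$$Y=\sum_{j\ge0}Y_j\omega^{-j},$$

where the $Y_j$ have entries in $K$ that are real on the real axis. Write $Q$ in corresponding blocks. Invariance of the row space reads

$$\partial Y=\omega^{-1}\big[(Q_{11}+YQ_{21})Y-Q_{12}-YQ_{22}\big].\tag{6}$$

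Thus $Y_0$ is constant. Suppose $Y_0,\dots,Y_j$ are constant. By (6), each entry of $\partial Y_{j+1}$ is a real linear combination of the entries of $Q$. This combination is exact, so it is zero. By induction, all $Y_j$ are constant and the bracket in (6) vanishes for every $v$.

Consider the real rows $w=(w_1,w_2)$ satisfying $w_2=w_1Y$ as formal series. They form a space of dimension at most $s$. This space is invariant under every $Q(v)$, because the bracket vanishes. It contains $r(v)$ for $v$ in the range of $u$, and hence for all $v$ by analyticity. It therefore contains $O$, which gives $s=\dim O$.

In a basis of $O$, the determinant of $r_0,\dots,r_{s-1}$ is now a nonzero polynomial in $\omega$ over $K$, of degree at most $s(s-1)/2$. If $\omega$ is not a root, these rows span $O$ at some real $\theta$. So $X\in O^\perp$ at one time, and hence at all times. ∎

## 4. Rate Functions along a Sinusoid

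This section finds the exact combinations of the standard rate functions. A prime denotes $d/dv$.

### 4.1 Exponential rates

Expansion at $v\to-\infty$ embeds $F$ in the field $\hat F$ of formal series $\sum c_\kappa e^{\kappa v}$ having finitely many exponents below any bound. Let $\ell$ extract the coefficient $c_0$. Then

$$\ell(1)=1,\qquad \ell(f')=0.$$

Nonzero terms $f_jv^j$, with $f_j\in F$ and distinct $j$, have different orders of growth at $-\infty$. Hence $v$ is transcendental over $F$, and so is $z$.

Consider a matrix $M=S+vR$, where $S,R$ have entries in $F$ and only positive exponents occur in $R$. The term $vR$ will accommodate increasing linoids in Section 5.2. Fix $\omega>0$. Repeated termwise integration gives invertible matrices $T_\pm$ over $\hat F$ with

$$\pm i\omega T_\pm'=RT_\pm,\qquad T_\pm=\mathrm{Id}+\text{terms with positive exponents}.$$

Put $M_0=S+V_0R$ and $H_\pm=\ell(T_\pm^{-1}M_0T_\pm)$. If $R=0$, then $H_\pm=\ell(S)$.

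**Lemma 2.** *Suppose $H_+$ and $H_-$ have only real eigenvalues. If a nonzero vector $P$ over $K$ satisfies*

$$\omega\,\partial P=(M+\lambda)P\quad\text{for some }\lambda\in K,$$

*then $P$ is a $K$-multiple of a constant vector.*

*Proof.* Rescaling $P$ only changes $\lambda$. We may therefore assume that its entries are coprime in $F[z]$, so

$$P=\sum_{j=0}^dP_jz^j,\qquad P_0\ne0,\quad P_d\ne0 .$$

Put $\eta=i\omega a/2$. Then $\omega\partial z=i\omega z$, and $\omega\partial f=\eta(z-z^{-1})f'$ for $f\in F$.

By Bézout's identity, $\lambda$ is a Laurent polynomial in $z$. Comparing highest and lowest powers gives $\lambda=\lambda_1z+\lambda_0+\lambda_{-1}z^{-1}$. The coefficient of $z^j$ in the equation is

$$L_+P_{j-1}+L_-P_{j+1}=(M_0+\lambda_0-ij\omega)P_j,\tag{7a}$$

where

$$L_\pm=\pm\eta\frac d{dv}-\frac a2R-\lambda_{\pm1},\qquad L_\pm(T_\pm y)=T_\pm(\pm\eta y'-\lambda_{\pm1}y).\tag{7b}$$

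For $j=d+1$, the vector $y=T_+^{-1}P_d$ satisfies $\eta y'=\lambda_1y$. Ratios of its entries are therefore constant. So $y=gw$, where $w\neq0$ is constant and $g\in\hat F$ satisfies $\eta g'=\lambda_1g$. The equation for $j=d$ becomes

$$\eta\,(g^{-1}T_+^{-1}P_{d-1})'=(T_+^{-1}M_0T_++\lambda_0-id\omega)\,w .$$

Applying $\ell$ shows that $id\omega-\ell(\lambda_0)$ is an eigenvalue of $H_+$. In the same way, $j=-1$ and $j=0$ show that $-\ell(\lambda_0)$ is an eigenvalue of $H_-$. Both numbers are real, so $d=0$.

Finally, subtracting $L_-P_0=0$ from $L_+P_0=0$ gives $2\eta P_0'=(\lambda_1-\lambda_{-1})P_0$. Thus $P_0$ has constant direction. ∎

Suppose now that $f\in F$ and $f=\partial g$ with $g\in K$. Apply Lemma 2 with $\omega=1$, $\lambda=0$, $P=(1,g)^T$ and $M=\begin{pmatrix}0&0\\f&0\end{pmatrix}$. It shows that $g$ is constant. Therefore

$$\boxed{\text{no nonzero element of }F\text{ is exact.}}\tag{8}$$

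### 4.2 Sigmoids, linoids and the calcium influx

**Lemma 3.** *Let $f$ be a real linear combination of standard rate functions and the function $\varphi$ in (3b). If $f$ is exact, then the coefficient of $\varphi$ is zero and $f$ is a constant multiple of $v-V_0$.*

*Proof.* The map $u:\mathbb C\to\mathbb C$ is onto, and its critical values are real. A derivative of a meromorphic function has no simple poles. Hence $f$ has no nonreal simple pole.

*Calcium influx.* With $w=e^{-v/20}$, Chay's formulas are

$$h_\infty=1-\frac1{1+c_1w+c_2w^3},\qquad m_\infty=\frac{v+25}{v+25+C(v)},$$

where $c_1,c_2>0$ and $C(v)=40(1-e^{-(v+25)/10})e^{-(v+50)/18}$.

The cubic is strictly increasing on $\mathbb R$, so it has a simple nonreal root $w_*=e^{-v_*/20}$. Since $w_*^2$ is not a positive real number, $C_*=C(v_*)\neq0$.

Both $h_\infty$ and $C$ have period $360\pi i$. Thus, for large $j$, the function $\varphi$ has a simple pole at $v_j=v_*+360\pi ij$. Its residue is a fixed nonzero multiple of

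$$\frac{(v_j-E_{Ca})(v_j+25)^3}{(v_j+25+C_*)^3}.\tag{9}$$

The denominator of a sigmoid or linoid vanishes at $v_j$ for no $j$, for one $j$, or for an arithmetic progression of $j$. Its residues are $1/\kappa$ or $v_j-v_h$, respectively. So, along the large multiples $j$ of a suitable integer, the residue of the standard part of $f$ is an affine function of $v_j$.

The rational function (9) is not affine. These residues therefore cannot all cancel unless the coefficient of $\varphi$ is zero.

*Sigmoids and linoids.* All their poles are simple and nonreal, so their contribution $f_1$ to $f$ is entire. There are arbitrarily large squares centred at $0$ whose boundaries stay a fixed distance from the zeros of their denominators. On these boundaries $f_1=O(|v|)$. Cauchy's estimate shows that $f_1$ is affine.

Thus $f=f_0+c(v-V_0)$ with $f_0\in F$. Since $u-V_0=\partial(a\sin\theta)$, the function $f_0$ is exact. It vanishes by (8). ∎

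## 5. Identification Regimes

### 5.1 All but finitely many frequencies

**Theorem 1.** *Suppose $v\notin\operatorname{span}\mathcal R$. Take two inequivalent channel memristors whose coefficients in (1a) lie in $\operatorname{span}(\mathcal R\cup\{\varphi\})$. For every bias and positive amplitude, their loops coincide at no more than $N(N-1)/2$ frequencies, with $N$ as in Section 2.2. For two Markov channels over $\mathcal R$, $N$ is their total number of states.*

*Proof.* By Lemma 3, a nonzero exact combination would put $v-V_0$, and hence $v$, in $\operatorname{span}\mathcal R$. So Proposition 1 applies to (4). Equal loops at a nonexceptional frequency would give equivalence by Lemma 1. ∎

The hypothesis holds whenever all linoids in $\mathcal R$ are increasing. Indeed, as $v\to-\infty$, every element of the span then either stays bounded or grows exponentially. Theorem 1 therefore covers both Chay potassium memristors, the total Chay ionic current, and every irreducible Markov scheme built from the HH or Chay rates.

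It also justifies, within this class, reading a missing loop as absence of memory.

**Corollary 1.** *Let a memristor have coefficients as in Theorem 1 and a current polynomial in $x$. Unless it is a resistor, its loop at a given bias and amplitude collapses at only finitely many frequencies.*

*Proof.* Write $I=r_1(v)X_1$ and $\dot X_1=Q_1(v)X_1$, where $X_1$ lists the monomials of $x$ up to the degree of the current. Each $Q_1(v)$ has the simple eigenvalue $0$, and its other eigenvalues have negative real part.

Under the sinusoid, $X(t)=(X_1(t),X_1(-t))$ solves the system with $Q=Q_1\oplus(-Q_1)$. A collapsed loop means that $r=(r_1,-r_1)$ annihilates $X$. At a nonexceptional frequency, Proposition 1 gives $X(0)\in O^\perp$.

For $(\xi,\zeta)\in O^\perp$ and any voltages $v,w$,

$$r_1(v)e^{tQ_1(w)}\xi=r_1(v)e^{-tQ_1(w)}\zeta .$$

Apart from constants, the left side contains only decaying exponential terms and the right side only growing ones. Both sides are therefore constant.

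Hence, for each fixed $v$, no piecewise constant input started from $X(0)$ changes $r_1(v)X_1$. Approximation and the limit used in Lemma 1 give $I(t)=r_1(v(t))X_1(0)$ for every input. So the memristor is a resistor. ∎

### 5.2 Every frequency

**Theorem 2.** *Suppose two channel memristors both belong to class (i), or both to class (ii):*

1. *Class (i): the coefficients in (1a) are rational functions of exponentials, and $\ell(A)$ has only real eigenvalues.*
2. *Class (ii): $A$ is diagonal, and the coefficients in (1a) are linear combinations of exponentials, sigmoids and increasing linoids.*

*If they share one loop, at any bias, positive amplitude and frequency, they are equivalent.*

*Proof.* Keep $\omega$ fixed, and let $\mathcal V$ be the $K$-span of the rows (5). Every row in $\mathcal V$ annihilates $X$. We may assume $s=\dim\mathcal V\ge1$.

Let $P$ be the exterior product of a basis of $\mathcal V$, written as a column. Invariance of $\mathcal V$ gives

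$$\omega\,\partial P=(M+\lambda)P,\qquad M=-(Q^{[s]})^T,\quad\lambda\in K,$$

where $Q^{[s]}$ is the action of $Q$, by the product rule, on the $s$-th exterior power.

In class (i), $R=0$. The eigenvalues of $H_\pm=\ell(M)$ are negatives of sums of eigenvalues of $\ell(A)$ and $\ell(\tilde A)$, so they are real.

In class (ii), the coefficient of $v$ in an increasing linoid is a multiple of $\sum_{j\ge1}e^{j\kappa(v-v_h)}$. Thus $M$ has the form required in Section 4.1. Ordering monomials by degree makes $Q$ triangular. Then $M$, $T_\pm$ and $H_\pm$ are triangular, and $H_\pm$ has the real diagonal of $\ell(M_0)$.

In both cases Lemma 2 lets us take $P$ constant. Therefore $\mathcal V=\{w:w\wedge P=0\}$ is spanned by its subspace $\mathcal V_0$ of constant rows.

For $w\in\mathcal V_0$, invariance gives $wQ(u)\in\mathcal V$. By analyticity, $wQ(v)\in\mathcal V_0$ for every $v$. Likewise $r(v)\in\mathcal V_0$. So $O\subset\mathcal V_0$ and $X\in O^\perp$. Lemma 1 completes the proof. ∎

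Class (ii) allows any number of independent gates and any rational memductance. Within this class, each single steady loop of the voltage-sensitive potassium memristor in Fig. 2 of [Sah & Budhathoki, 2020] determines its response to all inputs.

Class (i) contains every Markov channel with exponential rates whose voltage-independent transitions form no directed cycle through three or more states. The functional $\ell$ retains only those transitions. Each strongly connected block of the resulting generator is a two-way tree, and so is similar to a symmetric matrix.

## 6. Channels That Sinusoids Cannot Detect

### 6.1 Realization as a Markov channel

Let $f_0=1,f_1,\dots,f_s$ be standard rate functions, not all constant. Take real $\nu\times\nu$ matrices $B_j$, a column $\xi_0$ and a row $c$. Put $B(v)=\sum f_j(v)B_j$ and define

$$h_v(t,\tau)=c\,\Phi_v(t,\tau)\,\xi_0,\qquad t\geq\tau,\tag{10}$$

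where $\Phi_v$ is the transition matrix of $\dot\xi=B(v(t))\xi$.

Call these data *nontrivial* if some product $cB(v_1)\cdots B(v_m)\xi_0$, with $m\ge0$, is nonzero. This holds whenever $h_v\not\equiv0$ for a piecewise constant input.

**Lemma 4.** *For nontrivial data, there is a Markov channel over $\{f_0,\dots,f_s\}$ with $\nu+1$ states, one of them open. Its open probability equals $1/(\nu+1)$ for every input with $h_v\equiv0$, but not for all inputs.*

*Proof.* Rescale $f_1,\dots,f_s$ by positive constants, keeping $B(v)$ unchanged, so that $\gamma=\sum f_j$ is nonconstant. Choose coordinates in which $c\xi=\xi_1$. Put

$$J\xi=\Big(\xi_1,\dots,\xi_\nu,-\sum\xi_j\Big)^T,\qquad \Pi=\frac{\mathbf 1\mathbf 1^T}{\nu+1},$$

and let $J^{-1}$ be the inverse of $J$ on zero-sum vectors. Define

$$Q(v)=\sum_jf_j(v)\Big[\Lambda(\Pi-\mathrm{Id})+JB_jJ^{-1}(\mathrm{Id}-\Pi)\Big]+J\xi_0\mathbf 1^T .\tag{11}$$

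Its columns sum to zero. For large $\Lambda$, each off-diagonal entry is a positive combination of the $f_j$. Substituting $p=\mathbf 1/(\nu+1)+J\xi$ gives

$$\dot\xi=(B(v)-\Lambda\gamma(v))\xi+\xi_0.\tag{12}$$

Let state 1 be open. For large $\Lambda$, its steady probability is

$$p_1(t)=\frac1{\nu+1}+\int_{-\infty}^te^{-\Lambda\int_\tau^t\gamma(v(\sigma))d\sigma}\,h_v(t,\tau)\,d\tau .$$

This proves the first claim.

Suppose $c\xi=0$ for all steady responses. Let $W$ be the span of the differences between values of steady responses, so $cW=0$. Any such value $\xi$ can be continued under any constant voltage. Hence the right side of (12) lies in $W$ for every $v$.

Subtracting this relation for two states shows that $B(v)W\subset W$. Subtracting it for two voltages with $\gamma(v_1)\neq\gamma(v_2)$ gives

$$\big[B(v_1)-B(v_2)-\Lambda(\gamma(v_1)-\gamma(v_2))\big]\xi\in W .$$

For large $\Lambda$, the bracket is invertible, and it preserves $W$. So $\xi\in W$, and then $\xi_0\in W$ by (12). Every product $cB(v_1)\cdots B(v_m)\xi_0$ now vanishes, a contradiction. ∎

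### 6.2 Voltage in the span of the rates

**Theorem 3.** *Suppose $v\in\operatorname{span}\mathcal R$. For every $k$ there are a Markov channel over $\mathcal R$ and a linear resistor that are inequivalent, yet have the same steady current under every input*

$$v(t)=V_0+\sum_{j=1}^ka_j\cos(\omega_jt+\theta_j).\tag{13}$$

*Proof.* Consider the filters

$$\dot x_m=-mx_m+v,\qquad x_m(\tau)=0,\qquad 1\le m\le6k+5 .$$

Write (13) as $\sum_{j=0}^{2k}c_je^{s_jt}$. Then

$$x_m(t)=\sum_{j=0}^{2k}\frac{c_je^{s_jt}-c_je^{s_j\tau}\,(e^{-(t-\tau)})^m}{m+s_j}.$$

These are $6k+5$ rational functions over $\mathbb Q$ of the $6k+4$ quantities $c_je^{s_jt}$, $c_je^{s_j\tau}$, $s_j$ and $e^{-(t-\tau)}$. They are therefore algebraically dependent. So one nonzero real polynomial $\Psi$ satisfies $\Psi(x(t))=0$ for all inputs (13) and all $t\ge\tau$.

The filters have distinct poles and are controllable. Hence $\Psi(x(t))\ne0$ for some piecewise constant input.

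Let $\xi$ list the monomials in $x$ of degree at most $\deg\Psi$. Let $\xi_0$ be its value at $x=0$, and let $c$ list the coefficients of $\Psi$. Then $\dot\xi=B(v)\xi$ with $B$ affine in $v$, and $h_v(t,\tau)=\Psi(x(t))$. Since $1,v\in\operatorname{span}\mathcal R$, Lemma 4 applies. ∎

This case occurs for rate functions in common use. Two linoids with the same $v_h$ and opposite $\kappa$ differ by exactly $\kappa(v-v_h)$. Such pairs appear in the cortical model of Mainen and Sejnowski [1996].

### 6.3 Exceptional frequencies

**Theorem 4.** *There is an absolute constant $N_0$ with the following property. For any frequencies $\omega_1,\dots,\omega_L$, some Markov channel over $\{1,e^v\}$ with at most $N_0L+1$ states is inequivalent to a certain linear resistor, yet shares its loops at all these frequencies, for every amplitude and bias.*

*Proof.* First take the single frequency $\omega=1$. Consider the complex filters

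$$\dot x_m=imx_m+e^v,\qquad x_m(\tau)=0,\qquad1\le m\le8 .$$

Under $v=V_0+a\cos t$, put $z=e^{it}$ and $\eta=ia/2$. For $2\le m\le7$,

$$\eta(zx_{m-1}-z^{-1}x_{m+1})-imx_m=e^{v(t)}-e^{v(\tau)}e^{im(t-\tau)}.\tag{14}$$

Indeed, both sides vanish at $t=\tau$, and $d/dt-im$ sends each to $(\dot v-im)e^v$.

By (14), all eight $x_m$ are fixed rational functions of the seven quantities

$$x_1,\quad x_2,\quad z,\quad\eta,\quad e^{v(t)},\quad e^{v(\tau)},\quad e^{i(t-\tau)},$$

with only powers of $\eta$ in the denominators. Hence a fixed nonzero polynomial $\Psi(x_1,\dots,x_8)$ vanishes for every amplitude and bias.

The underlying real system has eigenvalues $\pm i,\dots,\pm8i$ and is controllable. Since $e^v$ ranges over an open interval, its reachable set has interior. So $|\Psi|^2$ is nonzero for some piecewise constant input.

Passing to monomials, as in Theorem 3, gives nontrivial data of some dimension $N_0$, with $B=B_0+e^vB_1$ and $h_v=|\Psi|^2$. Multiplying $B$ by $\omega_l$ gives data, marked $(l)$, whose kernel vanishes at frequency $\omega_l$.

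Connect these systems in cascade:

$$\dot\xi^{(l+1)}=B^{(l+1)}(v)\,\xi^{(l+1)}+\xi_0^{(l+1)}c^{(l)}\xi^{(l)}.$$

Start the first at $\xi_0^{(1)}$ and the others at zero, and read $c^{(L)}\xi^{(L)}$. The resulting kernel is an iterated integral of the product of the $L$ kernels. It therefore vanishes at each $\omega_l$.

To check nontriviality, associate with each set of data the series

$$\Sigma=\sum cB_{j_1}\cdots B_{j_m}\xi_0\;y_{j_1}\cdots y_{j_m}$$

in noncommuting letters $y_0,y_1$. Since $1$ and $e^v$ are linearly independent, the data are nontrivial exactly when $\Sigma\ne0$. The cascade has series $\Sigma^{(L)}y_0\Sigma^{(L-1)}\cdots y_0\Sigma^{(1)}$. This is nonzero, because the ring of noncommutative formal series has no zero divisors. Lemma 4 gives the channel. ∎

## 7. Concluding Remarks

For Markov channels over a set $\mathcal R$ of standard rate functions containing $1$, Theorems 1 and 3 give an exact alternative.

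**Table 2.** What sinusoidal tests reveal about Markov channels over $\mathcal R$.

| Rate functions | Outcome |
|---|---|
| $v\notin\operatorname{span}\mathcal R$ | One loop separates any given inequivalent pair, except at no more than $N(N-1)/2$ frequencies |
| $v\in\operatorname{span}\mathcal R$ | For every $k$, some inequivalent pair agrees on all biased sums of $k$ sinusoids |

The HH and Chay gating rates belong to the first row. There, any $N(N-1)/2+1$ frequencies, at one amplitude and bias, separate all inequivalent pairs with at most $N$ states in total. Theorem 4 shows that, already for the rates $1$ and $e^v$, at least a constant multiple of $N$ frequencies is needed. The gap between these linear and quadratic bounds remains open.

What the loops determine is the current under every input, since different state diagrams can be equivalent. No bound on sensitivity to measurement noise is claimed, and the channels of Section 6 are not claimed to be the smallest possible.
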